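\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\Z{\mathcal{Z}}
\def\L{\mathcal{L}}
\def\M{\mathcal{M}}
\def\EX{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\F{\mathbb{F}}
\def\II{\mathbb{I}}
\def\bw{\mathbf{w}}
\def\hw{\widehat{\mathbf{w}}}
\def\Eexc{\mathcal{E}_{\mathrm{exc}}}
\def\Eopt{\mathcal{E}_{\mathrm{opt}}}
\def\Egen{\mathcal{E}_{\mathrm{gen}}}
\def\Estab{\mathcal{E}_{\mathrm{stab}}}
\def\eexc{\epsilon_{\mathrm{exc}}}
\def\eopt{\epsilon_{\mathrm{opt}}}
\def\egen{\epsilon_{\mathrm{gen}}}
\def\gap{\mathrm{gap}}
\def\TV{\mathrm{TV}}

\title{The Sharp Trade-off between Excess Risk and Optimization Error in Pairwise Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
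\maketitle

\begin{abstract}
Guarantees for pairwise learning are commonly proved by bounding the excess risk by a stability term plus the optimization error. We show that this method can miss the minimax rate by a polynomial factor, whatever the algorithm and whatever the notion of stability, and we determine the worst-case loss exactly. There is a bounded convex pairwise loss with minimax rate $n^{-1/2}$ for which every rate-optimal learner has worst-case optimization error bounded away from zero. For this loss, no algorithm makes both the excess risk and the optimization error $o(n^{-2/5})$. Conversely, for every bounded pairwise loss that is learnable at rate $n^{-1/2}$, a resampling algorithm makes both $O(n^{-2/5})$. More generally, let $0<a\le 1/2$ and $u,v>0$. Excess risk $O(n^{-u})$ and optimization error $O(n^{-v})$ can be attained together for all bounded pairwise losses learnable at rate $n^{-a}$ if and only if $\max\{u,v\}/a+\min\{u,v\}/2\le 1$. The trade-off disappears when the loss is of negative type on each block of a finite partition of the sample space. This condition covers pointwise learning, AUC maximization, contrastive metric learning and the minimum error entropy principle, over arbitrary hypothesis classes.
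\end{abstract}

\section{Introduction}

In {\em pairwise learning}, a model $\bw$ is evaluated on two examples at a time through a loss $\ell(\bw,z,z')$. Ranking, AUC maximization, metric learning and the minimum error entropy (MEE) principle are of this form. The population risk is then a quadratic function of the data distribution, whereas in {\em pointwise learning} it is a linear one.

The two settings are usually analyzed in the same way. One shows that an algorithm nearly minimizes the empirical risk, so that its {\em optimization error} is small. One also shows that it is {\em stable}, so that its population risk is not much larger than its empirical risk. Shen, Yang, Ying and Yuan \cite{SYYY}, following Chen, Jin and Yu \cite{CJY}, based their trade-off for pairwise stochastic gradient descent (SGD) on the resulting inequality
\begin{equation}\label{eq:intro}
2\cdot\text{stability}+\text{optimization error}\ \ge\ \text{minimax excess risk}.
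\end{equation}
They asked whether SGD can make both terms on the left small. Behind this lies a question about the method itself. Given a pairwise learning problem, is there always {\em some} algorithm, and {\em some} notion of stability, for which \eqref{eq:intro} is tight up to a constant? For this to hold, there must be an algorithm that learns at the optimal rate and also fits its training sample at that rate.

\vspace{2mm}
\noindent{\bf Main Contribution.} We answer the question in the negative and find the exact extent of the failure. Consider the pairwise losses with values in $[0,1]$ whose minimax excess risk is $O(n^{-a})$, where $0<a\le1/2$. For $u,v>0$, we prove that each of them admits an algorithm with excess risk $O(n^{-u})$ and optimization error $O(n^{-v})$ if and only if
\begin{equation}\label{eq:region}
\frac{\max\{u,v\}}{a}+\frac{\min\{u,v\}}{2}\le 1
\end{equation}
(Theorem \ref{thm:region}). The best common exponent is $2a/(2+a)$, which equals $2/5$ when $a=1/2$.

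Necessity is witnessed by one convex loss for each $a$, at all large sample sizes. For this loss, every algorithm that attains the minimax rate has, on some distribution, an expected training error that exceeds the minimum by a {\em constant} (Theorem \ref{thm:optimal}). Thus no rate-optimal learner is even an asymptotic empirical risk minimizer. The statement places no restriction on computation, randomization or stability.

Sufficiency comes from a black-box transformation, which runs a given learner on $m$ examples with a controlled number of random repetitions. A stability analysis charges $m/n$ for this operation. We show that its cost is $(m/n)^2$ (Theorem \ref{thm:upper}), and that the same holds for losses of any fixed order, such as triplet losses.

Finally, we locate the source of the trade-off in the curvature of the risk as a function of the distribution. If the loss is of negative type on each block of a finite partition, then $u=v=a$ is attainable (Theorem \ref{thm:negative}). Pointwise losses are the simplest case and serve as our benchmark. In particular, the lower bound separates pairwise from pointwise learning.

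\vspace{2mm}
\noindent{\bf Related Work.} Stability was developed as a route to generalization in \cite{BE,MNPR}, and for ranking in \cite{AN}. The closest earlier work is that of Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS}. They proved that a bounded pointwise problem is learnable if and only if it has a stable asymptotic empirical risk minimizer. Their proof runs a learner on a small subsample, and our algorithm builds on this idea and on the $m$-out-of-$n$ bootstrap \cite{BGZ}. Their subsampling argument extends to pairs and, with the best subsample size, gives the common exponent $a/(1+a)$, or $1/3$ when $a=1/2$. They also observed that a particular consistent rule may fail to minimize the empirical risk. Our lower bound concerns all rules.

In standard settings there is little or no loss in \eqref{eq:intro}. For Euclidean convex Lipschitz pairwise losses, stable algorithms attain the rate $n^{-1/2}$, up to logarithms for high-probability bounds \cite{LLK,LLY,YLWYY}. Dagan and Feldman \cite{DF} obtained nearly optimal uniformly stable learners for VC classes. When uniform convergence of $U$-statistics \cite{CLV} holds at the minimax rate, empirical risk minimization itself is optimal. On the negative side, Chakraborty, Luo and Barber \cite{CLB} quantified the statistical cost of prescribed stability constraints in several estimation problems. Burla and Livni \cite{BL} showed that all empirical risk minimizers of accuracy $O(n^{-3/2})$ can fail in stochastic convex optimization. That accuracy is far below the minimax rate. We know of no earlier problem in which optimal learning is incompatible with optimization to the minimax accuracy, let alone to a fixed accuracy.

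Our hard loss uses the symmetric polynomials from the key distribution schemes of Blom \cite{Blom} and Blundo et al.\ \cite{Blundo}. The idea of using unforgeable examples to force an output to contain part of its input appears in the work of Dwork et al.\ \cite{DNRRV} on private data release. See also \cite{ADHLR} for necessary memorization in convex learning. What we add is a pairwise penalty that turns such memorization into training error while keeping the problem learnable under every distribution.

\vspace{2mm}
\noindent{\bf Organization of this paper.} Section \ref{sec:prelim} fixes the setting and defines the resampling algorithm, which is analyzed in Section \ref{sec:upper}. Section \ref{sec:tradeoff} states the lower bound and derives the exact trade-off. Section \ref{sec:examples} treats three examples, and Section \ref{sec:conclusion} lists remaining questions. The hard loss is constructed and analyzed in the appendices.

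\section{Preliminaries}\label{sec:prelim}

Let $\Z$ be a sample space and $\Omega$ a set of models. A {\em loss of order $r$} is a measurable function $\ell:\Omega\times\Z^r\to[0,1]$ that is symmetric in its last $r$ arguments. Pairwise losses have $r=2$. To ensure that infima are measurable, we assume that every $\ell(\bw,\cdot)$ is a pointwise limit of losses of models from a fixed countable subset of $\Omega$. For a probability measure $\nu$ on $\Z$, put
\[
R_\nu(\bw)=\int\ell(\bw,\cdot)\,d\nu^{r},\qquad \varphi(\nu)=\inf_{\bw\in\Omega}R_\nu(\bw).
\]
The sample $S=(z_1,\dots,z_n)$, $n\ge r$, is i.i.d.\ from an unknown distribution $D$. We write $R=R_D$ and $R^*=\varphi(D)$. The empirical risk and its infimum are
\[
R_S(\bw)=\binom nr^{-1}\sum_{i_1<\dots<i_r}\ell(\bw,z_{i_1},\dots,z_{i_r}),\qquad R_S^*=\inf_{\bw\in\Omega}R_S(\bw).
\]
Let $P_S$ be the empirical measure, $[n]=\{1,\dots,n\}$ and $\kappa=\binom r2$. Among $r$ independent uniform indices from $[n]$, a repetition occurs with probability at most $\kappa/n$. This and a coordinatewise coupling give
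\begin{equation}\label{eq:basic}
|R_S(\bw)-R_{P_S}(\bw)|\le\frac{\kappa}{n},\qquad |R_\nu(\bw)-R_{\nu'}(\bw)|\le r\,\TV(\nu,\nu'),
\end{equation}
where $\TV(\nu,\nu')=\sup_E|\nu(E)-\nu'(E)|$. A pointwise loss $f$ is identified with the pairwise loss $\frac12(f(\bw,z)+f(\bw,z'))$, which has the same population and empirical risks.

\subsection{Stability and the Error Decomposition}

An algorithm $A$ is a measurable map from samples and an independent random seed to $\Omega$. Its expected excess risk, optimization error and generalization error under $D$ are
\[
\eexc=\EX[R(A(S))-R^*],\quad \eopt=\EX[R_S(A(S))-R_S^*],\quad \egen=\EX[R(A(S))-R_S(A(S))].
\]
Denote by $\Eexc(A,n)$, $\Eopt(A,n)$ and $\Egen(A,n)$ the suprema of $\eexc$, $\eopt$ and $|\egen|$ over all distributions $D$. Since $\EX R_S(\bw)=R(\bw)$ for fixed $\bw$, the quantity $\gap_n=R^*-\EX R_S^*$ is nonnegative. By definition,
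\begin{equation}\label{eq:decomp}
\eexc+\gap_n=\egen+\eopt.
\end{equation}

We call a number $\Estab(A,n)\ge0$ a {\em stability bound} if $\egen\le2\Estab(A,n)$ for all $D$. Random uniform stability, taken in the worst case over $D$, is one example \cite[Theorem 2]{SYYY}. So is, after normalization, every other notion that controls the expected generalization error. By \eqref{eq:decomp}, every stability bound satisfies
\begin{equation}\label{eq:stab}
2\Estab(A,n)+\Eopt(A,n)\ \ge\ \max\{\Eexc(A,n),\Eopt(A,n)\}.
\end{equation}

\begin{definition}
The minimax excess risk of $\ell$ is $\M(m)=\inf_B\Eexc(B,m)$, where $B$ ranges over all algorithms. For $0<a\le1/2$, the loss is {\em learnable at rate $m^{-a}$ with constant $C_0$} if, for each $m\ge1$, some algorithm $B$ has $\Eexc(B,m)\le C_0m^{-a}$. The class of pairwise losses with this property, for some $C_0$, is denoted by $\L_a$.
\end{definition}

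\subsection{Resampling for Pairwise Learning}

Let $B$ be an algorithm that takes $m\le n$ examples, and let $N\ge n$ be an integer. The algorithm $A^B_N$ acts on $S$ as follows.
\begin{enumerate}
\item Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $[N]$, and let $J=\{\xi_1,\dots,\xi_m\}$.
\item Draw a uniformly random injection $\iota:J\to[n]$.
\item Output $B(z_{\iota(\xi_1)},\dots,z_{\iota(\xi_m)})$.
\end{enumerate}
Thus $B$ sees the repetitions that it would see when sampling from a population of size $N$. If $N=n$, the input of $B$ is i.i.d.\ from $P_S$ conditionally on $S$. Applying the guarantee of $B$ to $P_S$ and using \eqref{eq:basic}, we get
\begin{equation}\label{eq:boot}
\Eopt(A^B_n,n)\le\Eexc(B,m)+\frac{2\kappa}{n}.
\end{equation}

\section{Analysis of the Resampling Algorithm}\label{sec:upper}

Throughout this section, $B$ takes $m$ examples and satisfies $\Eexc(B,m)\le\epsilon$. In the proofs, $D$ is an arbitrary fixed distribution.

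\subsection{Warm-up: Averaging Out Unseen Examples}

We will apply $B$ to random perturbations of $D$. Let $z_1,z_2,\dots$ be i.i.d.\ from $D$. Call a Markov kernel $\pi$ on $\Z$ {\em unbiased} if $\int\pi(z)\,dD(z)=D$, and put $\pi_i=\pi(z_i)$ and $\pi_0=D$. The main example is the point mass $\pi(z)=\delta_z$; other kernels are needed only in Section \ref{sec:negative}. For a finite set $J$ of positive integers and $t\ge0$ with $t|J|\le1$, define the probability measure
\[
\nu_{J,t}=D+t\sum_{i\in J}(\pi_i-D).
\]
For an integer $k\ge 0$ with $kt\le1$, let
\[
G_\pi(k,t)=R^*-\EX\varphi(\nu_{[k],t}).
\]
A {\em $(k,t)$-label} is a random variable that equals each $i\in[k]$ with probability $t$ and equals $0$ otherwise. Drawing such a label $\xi$ and then an example from $\pi_\xi$ produces an example from $\nu_{[k],t}$.

\begin{lemma}\label{lem:average}
Let $kt\le1$, and let $J\subseteq[k]$ and $\hw\in\Omega$ be random. Suppose that, given $J$, $(z_i)_{i\in J}$ and $\hw$, the examples $(z_i)_{i\in[k]\setminus J}$ are i.i.d.\ from $D$. Then
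\[
|\EX R_{\nu_{[k],t}}(\hw)-\EX R_{\nu_{J,t}}(\hw)|\le\kappa t.
\]
\end{lemma}
\begin{proof}
The risk $R_{\nu_{[k],t}}(\hw)$ is the average of $\int\ell(\hw,\cdot)\,d\pi_{i_1}\cdots d\pi_{i_r}$ over fresh independent $(k,t)$-labels $i_1,\dots,i_r$. The risk $R_{\nu_{J,t}}(\hw)$ is the same average with $\pi_i$ replaced by $D$ for all $i\notin J$. If the nonzero labels are distinct, the two integrals have the same expectation, by conditional independence and unbiasedness. The remaining labels have total probability at most $\kappa kt^2\le\kappa t$, and both integrals lie in $[0,1]$.
\end{proof}

The {\em $(k,t)$-experiment} is the following. Draw $m$ independent $(k,t)$-labels, independently of the $z_i$. For each label $\xi$, independently draw an example from $\pi_\xi$, and run $B$ on these $m$ examples. Let $\hw$ be the output and $J$ the set of nonzero labels that were drawn. Then $J$ is independent of the $z_i$, $|J|\le m$ and $\EX|J|\le mkt$.

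\begin{lemma}\label{lem:experiment}
In the $(k,t)$-experiment,
\begin{equation}\label{eq:experiment}
\EX R_{\nu_{J,t}}(\hw)-R^*\le\epsilon+\kappa t-G_\pi(k,t).
\end{equation}
Moreover, whenever $kt\le1$,
\begin{align}
G_\pi(k,t)&\le\epsilon+\kappa t+rmkt^2,\label{eq:G1}\\
G_\pi(k,t)&\le2\epsilon+2\kappa t+rm^2t^2.\label{eq:G2}
\end{align}
\end{lemma}
\begin{proof}
Given the $z_i$, the input of $B$ is i.i.d.\ from $\nu_{[k],t}$. Hence $\EX R_{\nu_{[k],t}}(\hw)\le\EX\varphi(\nu_{[k],t})+\epsilon$. The experiment does not use any $z_i$ with $i\notin J$, so Lemma \ref{lem:average} applies and gives \eqref{eq:experiment}.

The left side of \eqref{eq:experiment} is at least $\EX\varphi(\nu_{J,t})-R^*=-\EX G_\pi(|J|,t)$. Therefore
\begin{equation}\label{eq:recursion}
G_\pi(k,t)\le\epsilon+\kappa t+\EX G_\pi(|J|,t).
\end{equation}
By \eqref{eq:basic}, $G_\pi(j,t)\le rjt$. Substituting this into \eqref{eq:recursion} proves \eqref{eq:G1}. Substituting \eqref{eq:G1} into \eqref{eq:recursion} and using $|J|\le m$ proves \eqref{eq:G2}.
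\end{proof}

For point masses we write $G$ in place of $G_\pi$. In that case $\nu_{[n],1/n}=P_S$, and \eqref{eq:basic} gives $|G(n,1/n)-\gap_n|\le\kappa/n$. Consequently,
\begin{equation}\label{eq:gap}
G(n,1/n)\ge-\frac\kappa n,\qquad 0\le\gap_n\le2\epsilon+\frac{3\kappa}{n}+r\Big(\frac mn\Big)^2.
\end{equation}

\subsection{General case}

The next theorem needs no assumption on the loss beyond those of Section \ref{sec:prelim}. Its proof views the population risk and the training risk of the output as values of one polynomial at two nearby points.

\begin{theorem}\label{thm:upper}
Let $\ell$ be a loss of order $r$, and let $2m\le n\le N$. Then
\begin{align}
\Eexc(A^B_N,n)&\le3\epsilon+4r^2\Big[\Big(\frac mN\Big)^2+\frac1N\Big],\label{eq:upper-exc}\\
\Eopt(A^B_N,n)&\le\frac{3N}{n}\,\epsilon+4r^2\Big[\Big(\frac mn\Big)^2+\frac1n\Big].\label{eq:upper-opt}
\end{align}
\end{theorem}
\begin{proof}
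Put $\tau=1/N$ and run the $(N,\tau)$-experiment with point masses. The pair $(\hw,\sum_{i\in J}\delta_{z_i})$ in this experiment has the same law as the pair $(A^B_N(S),\sum_{i\in\iota(J)}\delta_{z_i})$ in the algorithm. Keeping $\hw$ and $J$ as they are, define
\[
h(t)=\EX R_{\nu_{J,t}}(\hw)-R^*,\qquad 0\le t\le1/m.
\]
This is a polynomial in $t$, and $h(0)=\eexc\ge0$. The algorithm uses only the examples indexed by $\iota(J)$. Hence \eqref{eq:basic} and Lemma \ref{lem:average}, applied with $k=n$ and $t=1/n$, give
\begin{equation}\label{eq:train}
\EX R_S(A_N^B(S))-R^*\le h(1/n)+\frac{2\kappa}{n}.
\end{equation}

We claim that, for $0\le t\le 1/m$,
\begin{equation}\label{eq:h}
h(\tau)\le\epsilon+2\kappa\tau,\qquad h(t)\ge-\epsilon-\kappa t-rm^2t^2,\qquad|h''(t)|\le4\kappa m^2.
\end{equation}
The first inequality is \eqref{eq:experiment} combined with $G(N,\tau)\ge-\kappa\tau$. For the second, note that $h(t)\ge-\EX G(|J|,t)$, and apply \eqref{eq:G1} with $|J|\le m$. The third is trivial if $r=1$. If $r\ge2$, let $P$ be the empirical measure of $(z_i)_{i\in J}$. By symmetry of the loss,
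\[
h''(t)=r(r-1)\,\EX\Big[|J|^2\int\ell(\hw,\cdot)\,d(P-D)^2\,d\nu_{J,t}^{\,r-2}\Big].
\]
Expanding $(P-D)^2$ shows that the integral lies in $[-2,2]$. This proves \eqref{eq:h}.

Since $2\tau\le1/m$, we may take a second difference of $h$ at $0,\tau,2\tau$:
\[
h(0)\le2h(\tau)-h(2\tau)+4\kappa m^2\tau^2\le3\epsilon+6\kappa\tau+4(r+\kappa)m^2\tau^2.
\]
This implies \eqref{eq:upper-exc}, because $r+\kappa\le r^2$ and $\kappa\le r^2/2$.

Next let $t=1/n\ge\tau$. The remainder formula for linear interpolation at the nodes $0$ and $\tau$ gives
\[
h(t)\le\Big(1-\frac t\tau\Big)h(0)+\frac t\tau\,h(\tau)+2\kappa m^2t(t-\tau)
\le\frac Nn\,\epsilon+\frac{2\kappa}n+2\kappa\Big(\frac mn\Big)^2,
\]
where we used $h(0)\ge0$. Adding the bounds \eqref{eq:train} and \eqref{eq:gap}, we obtain
\[
\eopt=\EX R_S(A^B_N(S))-R^*+\gap_n\le\Big(\frac Nn+2\Big)\epsilon+\frac{7\kappa}{n}+(2\kappa+r)\Big(\frac mn\Big)^2,
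\]
which implies \eqref{eq:upper-opt}.
\end{proof}

The choice of $N$ decides which of the two errors pays the term $(m/n)^2$.

\begin{corollary}\label{cor:two}
Let $\epsilon>0$ and $2m\le n$. For either choice of one of the errors $\Eexc$ and $\Eopt$, there is an algorithm for which the chosen error is at most $C_r(\epsilon+1/n)$ and the other is at most $C_r(\epsilon+1/n+(m/n)^2)$. The constant $C_r$ depends only on $r$.
\end{corollary}
\begin{proof}
To favor $\Eopt$, take $N=n$ and use \eqref{eq:boot} and \eqref{eq:upper-exc}. To favor $\Eexc$, take $N=n+\lfloor m/\sqrt\epsilon\rfloor$ in Theorem \ref{thm:upper}. Then $(m/N)^2\le\epsilon$ and $N\epsilon/n\le\epsilon+(m/n)\sqrt\epsilon\le2\epsilon+(m/n)^2$.
\end{proof}

\subsection{Negative type case}\label{sec:negative}

We now take $r=2$ and give a condition under which the term $(m/n)^2$ can be avoided.

\begin{definition}\label{def:negative}
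A pairwise loss is {\em of negative type on $q$ blocks} if $\Z$ has a measurable partition into nonempty sets $\Z_1,\dots,\Z_q$ such that
\[
\iint\ell(\bw,z,z')\,d\sigma(z)\,d\sigma(z')\le0
\]
for every $\bw$ and every finite signed measure $\sigma$ that has total mass zero and is concentrated on one block.
\end{definition}

Nothing is required of pairs from different blocks. A pointwise loss satisfies the condition with $q=1$, since the integral vanishes.

\begin{theorem}\label{thm:negative}
Let $\ell$ be of negative type on $q$ blocks and learnable at rate $m^{-a}$ with constant $C_0$. Put $K=3qC_0+5q^{3/2}$. For $n\ge4q^2$, let $m=\lfloor n/(4q^2)\rfloor$, and let $B$ satisfy $\Eexc(B,m)\le C_0m^{-a}$. Then
\[
\Eexc(A^B_n,n)\le3Kn^{-a},\qquad\Eopt(A^B_n,n)\le Kn^{-a}.
\]
\end{theorem}

For the proof, set $L=4q^2$. For $0<t\le1$, let $\Gamma(t)$ be the supremum of $G_\pi(k,t)$ over all unbiased kernels $\pi$ and all integers $0\le k\le1/t$. Then $0\le\Gamma(t)\le1$. The following lemma compares a perturbation of weight $t$ with perturbations of weight $Lt$.

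\begin{lemma}\label{lem:blocks}
Let $\ell$ be of negative type on $q$ blocks, let $0<t\le1/L$ and $Lkt\le1$, and let $\pi$ be unbiased. Every random model $\hw$, however it depends on the $z_i$, satisfies
\[
\EX R_{\nu_{[k],t}}(\hw)-R^*\ge\frac34\,\EX[R(\hw)-R^*]-\frac qL\,\Gamma(Lt)-2\sqrt{qLt}.
\]
\end{lemma}
\begin{proof}
Let $p_j=D(\Z_j)$, and let $D_j$ be $D$ conditioned on $\Z_j$. If $p_j=0$, take any distribution on $\Z_j$. For $b\in\{0,1\}^q$, the kernel
\[
\pi^b(z)=\sum_{j=1}^q\Big[b_j\,\pi(z)|_{\Z_j}+(1-b_j)\,\pi(z)(\Z_j)\,D_j\Big]
\]
is unbiased. Let $\nu^b$ be the probability measure $\nu_{[k],Lt}$ formed with $\pi^b$. For each $b$ we have $\EX\varphi(\nu^b)\ge R^*-\Gamma(Lt)$. Define
\[
e_j=\sum_{i\le k}(\pi_i(\Z_j)-p_j),\qquad\rho=\sum_je_jD_j,\qquad\sigma_j=\sum_{i\le k}\big(\pi_i|_{\Z_j}-\pi_i(\Z_j)D_j\big).
\]
Each $\sigma_j$ has mass zero and is concentrated on $\Z_j$, and
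\[
\nu_{[k],t}=D+t\rho+t\sum_j\sigma_j,\qquad\nu^b=D+Lt\rho+Lt\sum_jb_j\sigma_j.
\]
Let $\eta=Lt\sum_j|e_j|$. Since $\EX e_j^2\le kp_j$, we have $\EX\eta\le Lt\sqrt{qk}\le\sqrt{qLt}$.

Now let the $b_j$ be independent Bernoulli variables of mean $1/L$, and let $\bar\nu=\EX_b\nu^b=\nu_{[k],t}+(L-1)t\rho$. By independence and Definition \ref{def:negative}, every $\bw$ satisfies
\[
\EX_bR_{\nu^b}(\bw)=R_{\bar\nu}(\bw)+(Lt)^2\sum_j\mathrm{Var}(b_j)\iint\ell(\bw,\cdot,\cdot)\,d\sigma_j\,d\sigma_j\le R_{\bar\nu}(\bw).
\]
Both $\TV(\bar\nu,\nu_{[k],t})$ and $\TV(\nu^0,D)$ are at most $\eta/2$. Hence, by \eqref{eq:basic},
\[
R_{\nu_{[k],t}}(\bw)-R^*\ge\PR(b=0)\,(R(\bw)-R^*)+\sum_{b'\ne0}\PR(b=b')\,(\varphi(\nu^{b'})-R^*)-2\eta.
\]
This holds for all $\bw$ simultaneously. Substitute $\hw$, take expectations, and use $\PR(b\ne0)\le q/L\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:negative}]
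Fix $0<t\le1/L$, an integer $k\le1/t$ and an unbiased kernel $\pi$. Let $m_t=\lfloor1/(Lt)\rfloor\ge1/(2Lt)$. Run the $(k,t)$-experiment with a learner that takes $m_t$ examples and has excess risk at most $C_0m_t^{-a}\le3qC_0t^a$. The set $J$ is independent of the $z_i$ and $L|J|t\le1$, so Lemma \ref{lem:blocks} applies conditionally on $J$. Combining it with \eqref{eq:experiment} and $t+2\sqrt{qLt}\le5q^{3/2}t^a$, we get
\begin{equation}\label{eq:master}
\frac34\,\EX[R(\hw)-R^*]+G_\pi(k,t)\le Kt^a+\frac qL\,\Gamma(Lt).
\end{equation}
In particular, $\Gamma(t)\le Kt^a+(q/L)\Gamma(Lt)$ for $t\le1/L$. For $1/L<t\le1$ we have $\Gamma(t)\le(Lt)^a\le2Kt^a$. Since $(q/L)L^a\le1/2$, induction over the intervals $(L^{-j-1},L^{-j}]$ gives $\Gamma(t)\le2Kt^a$ on $(0,1]$. The right side of \eqref{eq:master} is therefore at most $2Kt^a$.

Finally take point masses, $k=n$ and $t=1/n$, with the learner $B$. Then $\hw$ has the law of $A^B_n(S)$, and $G(n,1/n)\ge-1/n$. Thus $\eexc\le\frac43(2K+1)n^{-a}\le3Kn^{-a}$. The bound on $\Eopt$ follows from \eqref{eq:boot}.
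\end{proof}

\section{Trade-off between Excess Risk and Optimization Error}\label{sec:tradeoff}

We now show that, for general pairwise losses, neither part of Corollary \ref{cor:two} can be improved. We then draw the consequences for stability and for rate-optimal learners.

\subsection{Lower Bounds for All Algorithms}

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c,n_0>0$ with the following property. For each $a\in(0,1/2]$, there are a countable sample space $\Z$, a convex set $\Omega$ and a pairwise loss $\ell_a:\Omega\times\Z^2\to[0,1]$, affine in the model, such that:
\begin{enumerate}
\item[(a)] $\ell_a$ is learnable at rate $m^{-a}$ with constant $C$;
\item[(b)] for every $n\ge n_0$, every real $m\in[n^{2/(2+a)},n]$ and every algorithm $A$, at least one of the following inequalities holds:
\[
\min\{\Eexc(A,n),\Eopt(A,n)\}\ge c\,m^{-a},\qquad
\max\{\Eexc(A,n),\Eopt(A,n)\}\ge c\Big(\frac mn\Big)^2.
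\]
\end{enumerate}
\end{theorem}

The loss is defined in Appendix \ref{app:loss}, and the two parts are proved in Appendices \ref{app:learn} and \ref{app:lower}. The mechanism is as follows. A model earns a reward of order $k^{-a}$ by listing a set $I$ of about $k$ points from the support of $D$, where $k$ is of order $m$. Under the hard distributions such points cannot be guessed, so they must be copied from the sample. The model must also report the mass of $I$ as a number $\lambda$. The report is checked by the pairwise term
\[
(\II_{z\in I}-\lambda)(\II_{z'\in I}-\lambda),
\]
whose risk is $(D(I)-\lambda)^2$. A learner can estimate $D(I)$ on held-out data, so this term does not make learning harder. However, $P_S(I)$ exceeds $D(I)$ by an amount of order $k/n$, and no value of $\lambda$ is accurate for both. Most of the work lies in keeping the problem learnable under {\em every} distribution.

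\begin{corollary}\label{cor:lower}
For the loss $\ell_a$, every algorithm and every $n\ge n_0$ satisfy
\begin{equation}\label{eq:balanced}
\max\{\Eexc(A,n),\Eopt(A,n)\}\ge c\,n^{-2a/(2+a)}.
\end{equation}
Moreover, $\M(m)=\Theta(m^{-a})$.
\end{corollary}
\begin{proof}
For \eqref{eq:balanced}, take $m=n^{2/(2+a)}$ in Theorem \ref{thm:lower}(b). It remains to bound $\M(m)$ from below. Given an integer $m\ge1$, put $n=\lceil Hm^{1+a/2}\rceil$, where $H\ge\max\{2,n_0\}$. Apply Theorem \ref{thm:upper} with $N=n$, and let $\epsilon$ decrease to $\M(m)$. Since $2a/(2+a)\le2/5$, comparison with \eqref{eq:balanced} gives
\[
c\,(2H)^{-2/5}m^{-a}\le3\M(m)+32H^{-1}m^{-a}.
\]
Take $H$ to be a sufficiently large absolute constant.
\end{proof}

\subsection{The Exact Trade-off and Its Consequences for Stability}

Say that a pair $(u,v)$ is {\em attainable} for a loss if some algorithm satisfies both $\Eexc(A,n)=O(n^{-u})$ and $\Eopt(A,n)=O(n^{-v})$.

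\begin{theorem}\label{thm:region}
Let $0<a\le1/2$ and $u,v>0$. The following are equivalent:
\begin{enumerate}
\item[(i)] $(u,v)$ is attainable for every loss in $\L_a$;
\item[(ii)] $(u,v)$ is attainable for $\ell_a$;
\item[(iii)] $\max\{u,v\}/a+\min\{u,v\}/2\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $U=\max\{u,v\}$ and $V=\min\{u,v\}$. By Theorem \ref{thm:lower}(a), (i) implies (ii).

Assume (iii). Then $U<a$, so $m=\lceil n^{U/a}\rceil$ satisfies $2m\le n$ for large $n$. With $\epsilon=C_0m^{-a}$, we have $\epsilon+1/n=O(n^{-U})$ and $(m/n)^2=O(n^{-V})$. Corollary \ref{cor:two} now gives (i).

Assume that (ii) holds and (iii) fails. Then $U/a>1-V/2$. Since $U\ge V$, also $U/a>2/(2+a)$. We can therefore choose $\theta$ with
\[
\max\Big\{1-\frac V2,\ \frac2{2+a}\Big\}<\theta<\min\Big\{1,\ \frac Ua\Big\}.
\]
Put $m=n^\theta$. The smaller of the two errors is $O(n^{-U})=o(m^{-a})$, and the larger is $O(n^{-V})=o((m/n)^2)$. This contradicts Theorem \ref{thm:lower}(b).
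\end{proof}

The same region \eqref{eq:region} is obtained for losses of any fixed order $r\ge2$. Indeed, Corollary \ref{cor:two} covers all orders, and averaging $\ell_a$ over the pairs in an $r$-tuple changes neither $R$ nor $R_S$. For $r=1$, in contrast, Theorem \ref{thm:negative} attains $(a,a)$.

The next theorem answers the question about \eqref{eq:intro}.

\begin{theorem}\label{thm:optimal}
Let $0<a\le1/2$.
\begin{enumerate}
\item[(a)] Every loss in $\L_a$ admits an algorithm with $\Egen(A,n)+\Eopt(A,n)=O(n^{-2a/(2+a)})$.
\item[(b)] For $\ell_a$, whose minimax excess risk is $\Theta(n^{-a})$, every algorithm and every stability bound satisfy
\[
2\Estab(A,n)+\Eopt(A,n)\ge c\,n^{-2a/(2+a)}\qquad(n\ge n_0).
\]
\item[(c)] For every $H>0$ there are $c',n'>0$, depending only on $H$ and $a$, such that the following holds for $\ell_a$, all $n\ge n'$ and all algorithms $A$. If one of $\Eexc(A,n)$ and $\Eopt(A,n)$ is at most $Hn^{-a}$, then the other is at least $c'$, and $\Egen(A,n)\ge c'$.
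\end{enumerate}
\end{theorem}
\begin{proof}
(a) Use $A^B_n$ with $m=\lceil n^{2/(2+a)}\rceil$ and $\epsilon=C_0m^{-a}$. By Theorem \ref{thm:upper} and \eqref{eq:gap}, each of $\eexc$, $\eopt$ and $\gap_n$ is $O(n^{-2a/(2+a)})$, uniformly in $D$. By \eqref{eq:decomp}, so is $|\egen|$.

(b) Combine \eqref{eq:stab} with Corollary \ref{cor:lower}.

(c) Choose $\theta\in(0,1]$ with $c\theta^{-a}>H$, and put $m=\theta n$. For large $n$, this value is admissible in Theorem \ref{thm:lower}(b), and the first alternative there fails. Hence the larger error is at least $c\theta^2$, which exceeds $Hn^{-a}$ for large $n$. Choose $D$ under which this error is at least $c\theta^2/2$. By \eqref{eq:decomp}, $|\egen|\ge c\theta^2/2-Hn^{-a}-\gap_n$. As shown in (a), $\gap_n\to0$ uniformly in $D$. We may thus take $c'=c\theta^2/4$.
\end{proof}

\section{Examples}\label{sec:examples}

We apply Theorem \ref{thm:negative} to the three tasks considered in \cite{SYYY}. In each case the loss is assumed to take values in $[0,1]$, and the hypothesis class is arbitrary, subject to the measurability convention of Section \ref{sec:prelim}. If uniform convergence holds at rate $n^{-a}$, empirical risk minimization already gives the conclusions. The corollaries need neither this property nor convexity.

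\subsection{AUC Maximization}

Let $z=(x,y)$ with $y\in\{-1,1\}$. Given scoring functions $f_\bw$, a function $\psi$ and a regularizer $Q$, consider
\[
\ell(\bw,z,z')=\psi\big(y\,(f_\bw(x)-f_\bw(x'))\big)\,\II_{y\ne y'}+Q(\bw).
\]
This includes the misranking loss and its bounded surrogates.

\begin{corollary}
If this loss belongs to $\L_a$, then $(a,a)$ is attainable.
\end{corollary}
\begin{proof}
Partition $\Z$ by the label. On pairs from one block the loss equals $Q(\bw)$, so the integral in Definition \ref{def:negative} is zero. Apply Theorem \ref{thm:negative} with $q=2$.
\end{proof}

\subsection{Metric Learning}

Let $y\in[q]$, and let $F_\bw$ map inputs to a separable Hilbert space. A contrastive loss \cite{HCL} has the form
\[
\ell(\bw,z,z')=\|F_\bw(x)-F_\bw(x')\|^2\,\II_{y=y'}+\psi\big(\|F_\bw(x)-F_\bw(x')\|\big)\,\II_{y\ne y'}.
\]
Linear maps $F_\bw$ give Mahalanobis distances.

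\begin{corollary}
If this loss belongs to $\L_a$, then $(a,a)$ is attainable, with constants polynomial in $q$ and $C_0$.
\end{corollary}
\begin{proof}
Partition $\Z$ by the label. The map $F_\bw$ is bounded on each block, because the loss is bounded. If $\sigma$ has mass zero and is concentrated on one block, the integral in Definition \ref{def:negative} equals $-2\|\int F_\bw\,d\sigma\|^2\le0$. Apply Theorem \ref{thm:negative}.
\end{proof}

\subsection{Minimum Error Entropy Principle}

Let $e_\bw(z)=y-f_\bw(x)$ be the residual, and let $h>0$. The MEE loss is
\[
\ell(\bw,z,z')=1-\exp\Big(-\frac{(e_\bw(z)-e_\bw(z'))^2}{2h^2}\Big).
\]

\begin{corollary}
For every $h>0$, if this loss belongs to $\L_a$, then $(a,a)$ is attainable.
\end{corollary}
\begin{proof}
Let $\omega$ be a centered Gaussian variable of variance $h^{-2}$. If $\sigma$ has mass zero, the integral in Definition \ref{def:negative} equals $-\EX_\omega|\int\exp(\mathrm{i}\omega e_\bw(z))\,d\sigma(z)|^2\le0$. Apply Theorem \ref{thm:negative} with $q=1$.
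\end{proof}

\section{Conclusion}\label{sec:conclusion}

For pairwise losses, learning at the optimal rate can be incompatible with fitting the training sample. Condition \eqref{eq:region} describes exactly which pairs of polynomial rates can always be reconciled. As a result, an analysis through stability and optimization error can be limited to $n^{-2/5}$ on a problem that is learnable at rate $n^{-1/2}$. The obstruction is absent for losses of negative type on finitely many blocks.

Several questions remain. The loss $\ell_a$ is built for the purpose and is defined on an infinite-dimensional simplex; we do not know whether the trade-off occurs for a loss in common use. Metric learning with an unbounded number of classes is a candidate, since Theorem \ref{thm:negative} does not cover it. Theorem \ref{thm:upper} also applies to rates faster than $n^{-1/2}$, but our lower bound does not. Finally, all of our bounds are in expectation, and the sharp dependence on a confidence level is open.

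\appendix

\section{Construction of the Loss in Theorem \ref{thm:lower}}\label{app:loss}

\noindent{\bf Examples.} The sample space $\Z$ is a disjoint union of finite {\em components} $\Z_{k,d}$, one for each pair of integers $1\le k\le d$. For such a pair, put
\[
\alpha=\frac{k^{-a}}8,\qquad\beta=\Big(\frac kd\Big)^2.
\]
Fix a finite field $\F$ with at least $20kd$ elements, a set $T\subseteq\F$ of size $20kd$, and a partition of $T$ into $k$ parts $T_1,\dots,T_k$ of equal size. The dependence of these objects on $(k,d)$ is suppressed. The component $\Z_{k,d}$ consists of the pairs $(t,g)$, where $t\in T$ and $g$ is a polynomial over $\F$ of degree at most $d$. Its $j$-th {\em cell} $C_j$ consists of the pairs with $t\in T_j$.

Two examples $z=(t,g)$ and $z'=(t',g')$ are {\em compatible}, written $z\sim z'$, if they lie in the same component and $g(t')=g'(t)$. This relation is symmetric and reflexive.

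\vspace{2mm}
\noindent{\bf Models.} A set $I\subseteq\Z_{k,d}$ is {\em admissible} if it has at most one point in each cell. Let $U(I)$ be the union of the cells that meet $I$. A {\em pure model} is either the default model $\bw_0$ or a tuple $\bw=(k,d,I,\lambda,\mu)$, where $I\subseteq\Z_{k,d}$ is admissible and $\lambda\in[0,1]$ and $\mu\in[1/2,1]$ are rational. Set $f(\bw_0,z,z')=0$ and
\begin{align*}
f(\bw,z,z')={}&\II_{z\not\sim z'}-\alpha+\frac\beta k\sum_{x\in I}\II_{x\not\sim z}\,\II_{x\not\sim z'}\\
&+16\alpha\,(\II_{z\in U(I)}-\mu)(\II_{z'\in U(I)}-\mu)+(\II_{z\in I}-\lambda)(\II_{z'\in I}-\lambda).
\end{align*}
The first two terms offer the reward $\alpha$ only when almost all pairs of examples are compatible. The third charges for listed points that are incompatible with the data. The fourth requires the list to cover cells of total mass about $1/2$ or more. The last checks the reported mass of $I$.

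The function $f$ is symmetric in $(z,z')$ and takes values in $[-1,5]$. Let $\Omega$ be the convex set of finitely supported probability vectors on the countable set of pure models. Extend $f$ linearly to $\Omega$, and put
\[
\ell_a=(f+1)/6.
\]
The vectors with rational entries form the countable subset required in Section \ref{sec:prelim}.

Infima of risks over $\Omega$ equal those over pure models. Replacing an output in $\Omega$ by a pure model drawn from it preserves all expected risks. We therefore consider only pure outputs. In the appendices, $R$, $R_S$ and their infima refer to $f$, so all errors are six times those for $\ell_a$.

\vspace{2mm}
\noindent{\bf Risks.} For a distribution $D$, let
\[
p(x)=D\{z:z\not\sim x\},\qquad\delta=\int p\,dD.
\]
Then $R(\bw_0)=0$, and for $\bw=(k,d,I,\lambda,\mu)$,
\begin{equation}\label{eq:risk}
R(\bw)=\delta-\alpha+\frac\beta k\sum_{x\in I}p(x)^2+16\alpha\big(D(U(I))-\mu\big)^2+\big(D(I)-\lambda\big)^2.
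\end{equation}
The infimum of \eqref{eq:risk} over $\lambda$ and $\mu$ is $\delta-\alpha+V(I)^2$, where
\begin{equation}\label{eq:V}
V(I)=\Big[\frac\beta k\sum_{x\in I}p(x)^2+16\alpha\Big(\frac12-D(U(I))\Big)_+^2\Big]^{1/2}.
\end{equation}

\section{Proof of Theorem \ref{thm:lower}(a)}\label{app:learn}

Here $\lesssim$ hides absolute constants. We use the following standard fact. Let $\mathcal C$ be a finite class of sets of VC dimension at most $v$, where $v\ge1$, and let $\widehat D$ be the empirical measure of $s$ independent examples from $D$. Then
\begin{equation}\label{eq:VC}
\EX\max_{E\in\mathcal C}|\widehat D(E)-D(E)|^2\lesssim\frac vs.
\end{equation}
Indeed, the expected maximal deviation is $\lesssim\sqrt{v/s}$ by \cite[Theorem 8.3.23]{Vershynin}, and its variance is at most $1/s$ by the Efron--Stein inequality.

For $x=(t,g)\in\Z_{k,d}$, the expression $g(t')-g'(t)$ is a linear functional of the vector in $\F^{2d+2}$ formed by $1,t',\dots,(t')^d$ and the coefficients of $g'$. Among any $2d+3$ such vectors, one is in the span of the others. A functional that vanishes on the others also vanishes on that one. Hence the sets $\{z:z\sim x\}$, $x\in\Z_{k,d}$, form a class of VC dimension at most $2d+2$.

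\vspace{2mm}
\noindent{\bf The learner.} By enlarging $C$, we may assume that the sample size $m$ is at least $10$. Take five disjoint parts of the sample, each of size $s=\lfloor m/5\rfloor$. Step $i$ below uses part $i$.
\begin{enumerate}
\item Select a component $\Z_{k,d}$ that contains the largest number of examples.
\item If $s\le k^2$, let $X$ be the set of examples in this part that lie in $\Z_{k,d}$. If $s>k^2$, let $X=\Z_{k,d}$.
\item Let $\widehat D$ be the empirical measure of this part, and define $\widehat p$ and $\widehat V$ by using $\widehat D$ in place of $D$. Choose $\widehat I$ to minimize $\widehat V$ over the admissible subsets of $X$.
\item Let $\widehat\lambda$ be the fraction of examples in $\widehat I$. Let $\widehat\mu$ be the larger of $1/2$ and the fraction of examples in $U(\widehat I)$. Put $\hw=(k,d,\widehat I,\widehat\lambda,\widehat\mu)$.
\item Average $f(\hw,\cdot,\cdot)$ over $\lfloor s/2\rfloor$ disjoint pairs. Output $\hw$ if the average is negative, and $\bw_0$ otherwise.
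\end{enumerate}
We show that the expected excess risk is $\lesssim s^{-a}$ for every $D$.

\vspace{2mm}
\noindent{\bf Reduction to one component.} The risk of the output exceeds $\min\{R(\hw),0\}$ by at most the absolute estimation error in Step 5. This error has expectation $\lesssim s^{-1/2}$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\EX\min\{R(\hw),0\}-R^*\lesssim s^{-a}.
\end{equation}
This is immediate if $R^*=0$. Otherwise, some model $(k,d,I,\lambda,\mu)$ has negative risk. From now on, $(k,d)$ denotes its component. By \eqref{eq:risk}, $\delta<\alpha$ and $D(\Z_{k,d})\ge D(U(I))>1/4$. Examples in different components are incompatible, so $\delta\ge2D(\Z_{k,d})(1-D(\Z_{k,d}))$. It follows that
\[
D(\Z_{k,d})\ge1-2\delta\ge\frac34.
\]
Thus only this component has models of negative risk, and
\[
R^*=\delta-\alpha+V_*^2\ge-\alpha,\qquad\text{where }V_*=\min\{V(I):I\subseteq\Z_{k,d}\text{ admissible}\}.
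\]
If $s\le k$, then $\alpha\le s^{-a}$ and \eqref{eq:goal} follows. Assume $s>k$. By Hoeffding's inequality, Step 1 selects a different component with probability at most $e^{-s/8}$. That event contributes at most $e^{-s/8}$ to \eqref{eq:goal}. We condition on the correct selection, which does not affect the other four parts.

Given $\widehat I$, Step 4 has $\EX(D(\widehat I)-\widehat\lambda)^2\le1/s$. The best real value of $\mu$ is $\mu^\circ=\max\{1/2,D(U(\widehat I))\}$, and $\EX|\widehat\mu-\mu^\circ|\le s^{-1/2}$. The expression \eqref{eq:risk} is $4$-Lipschitz in $\mu$. Hence
\[
\EX R(\hw)-R^*\le\EX V(\widehat I)^2-V_*^2+5s^{-1/2},
\]
and it remains to show that $\EX V(\widehat I)^2-V_*^2\lesssim s^{-a}$.

\vspace{2mm}
\noindent{\bf Selection of the list.} Formula \eqref{eq:V} is a Euclidean norm, and $|I|\le k$. By the triangle inequality, $|\widehat V(I)-V(I)|\le\zeta$ for all admissible $I\subseteq X$, where $\zeta\ge0$ is defined by
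\[
\zeta^2=\beta\max_{x\in X}|\widehat p(x)-p(x)|^2+16\alpha\Big(\sum_{j=1}^k|\widehat D(C_j)-D(C_j)|\Big)^2.
\]
An empty maximum is zero. Consequently,
\begin{equation}\label{eq:oracle}
V(\widehat I)\le V(I)+2\zeta\qquad\text{for every admissible }I\subseteq X.
\end{equation}
By the Cauchy--Schwarz inequality, the second term of $\zeta^2$ has expectation at most $16\alpha k/s$.

Call a point $x$ {\em good} if $p(x)\le2\alpha$. Good points lie in $\Z_{k,d}$, since all other points have $p(x)\ge3/4$. Let $\gamma_j$ be the $D$-mass of the good points in $C_j$. Since $\delta<\alpha$, Markov's inequality gives $\sum_j\gamma_j\ge1/2$.

\vspace{1mm}
{\em Case 1: $k<s\le k^2$.} The set $X$ is independent of $\widehat D$ and has at most $s$ points. A class of at most $s$ sets has VC dimension at most $\log_2s$. Thus \eqref{eq:VC} gives $\EX\zeta^2\lesssim(\log s)/s+\alpha k/s$.

Form $I^\circ$ by choosing one good point of $X$ from every cell that contains one. Let $W$ be the sum of $\gamma_j$ over the remaining cells. Then $D(U(I^\circ))\ge1/2-W$, and
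\[
\EX W^2\le\EX W=\sum_j\gamma_j(1-\gamma_j)^s\le\frac ks.
\]
Hence $\EX V(I^\circ)^2\le4\alpha^2+16\alpha k/s$. By \eqref{eq:oracle},
\[
\EX V(\widehat I)^2\lesssim\alpha^2+\frac{\alpha k}s+\frac{\log s}s\lesssim s^{-a}.
\]
Here we used $\alpha^2\le k^{-2a}\le s^{-a}$ and $\alpha k/s\le k^{-a}(k/s)^a=s^{-a}$.

\vspace{1mm}
{\em Case 2: $s>k^2$.} Now $X=\Z_{k,d}$. Since $\beta d\le k$, the VC bound above and \eqref{eq:VC} give $\EX\zeta^2\lesssim k/s$. Choosing a good point in each cell with $\gamma_j>0$ shows that $V_*\le2\alpha$. By \eqref{eq:oracle},
\[
\EX V(\widehat I)^2-V_*^2\le4V_*\,\EX\zeta+4\,\EX\zeta^2\lesssim\alpha\sqrt{\frac ks}+\frac ks\lesssim s^{-a}.
\]
The last step uses $\sqrt{k/s}\le(k/s)^a$ and $k/s\le s^{-1/2}\le s^{-a}$.

This proves \eqref{eq:goal} in all cases. \hfill$\Box$

\section{Proof of Theorem \ref{thm:lower}(b)}\label{app:lower}

Use the component with $d=n$ and $k=\lfloor m/400\rfloor$. Since $m\ge n^{4/5}$, we have $k\ge m/800\ge1$ when $n_0$ is large enough. Thus
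\begin{equation}\label{eq:params}
n\ge400k,\qquad\alpha\ge\frac{m^{-a}}8,\qquad\beta\ge\frac{(m/n)^2}{800^2},\qquad\Big(\frac mn\Big)^2\ge m^{-a}\ge n^{-1/2}.
\end{equation}

\vspace{2mm}
\noindent{\bf The hard distributions.} Let $\Phi$ be uniform among the symmetric bivariate polynomials over $\F$ of degree at most $n$ in each variable. Let $D_\Phi$ be the law of $(t,\Phi(t,\cdot))$ for $t$ uniform in $T$. Call the points in its support {\em genuine}.

By symmetry of $\Phi$, any two genuine points are compatible. So $\delta=0$, and $p(x)=0$ for genuine $x$. If $x=(t,g)\in\Z_{k,n}$ is not genuine, then $g-\Phi(t,\cdot)$ is a nonzero polynomial with at most $n$ roots. In that case $p(x)\ge1-n/|T|\ge1/2$. Every admissible $I\subseteq\Z_{k,n}$ satisfies
\begin{equation}\label{eq:masses}
D_\Phi(U(I))=\frac{|I|}k,\qquad D_\Phi(I)\le\frac{k}{|T|}\le\frac k{20n}.
\end{equation}

A model from another component, with parameter $\alpha'$, has loss at least $-\alpha'+16\alpha'/4>0$ on every genuine pair. The default model has loss zero. A model that lists one genuine point from each cell and has $\mu=1$ and $\lambda=k/|T|$ has risk $-\alpha$. By \eqref{eq:risk}, $R^*=-\alpha$, and therefore $\EX[R_S^*\mid\Phi]\le-\alpha$.

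\vspace{2mm}
\noindent{\bf The two errors.} Draw $\Phi$, then draw $S$ from $D_\Phi^n$, and let $\bw=A(S)$. All probabilities below include the randomness of $\Phi$. Put $Y_1=R(\bw)+\alpha\ge0$. If $\bw=(k,n,I,\lambda,\mu)$ belongs to our component, put
\[
Y_2=16\alpha\big(P_S(U(I))-\mu\big)^2+\big(P_S(I)-\lambda\big)^2.
\]
Otherwise put $Y_2=\alpha$ and $I=\emptyset$; in that case $Y_1\ge\alpha$ as well.

For $b_1,\dots,b_n\in\{0,1\}$ with mean $\bar b$, and any real $\lambda$,
\[
\frac1{n(n-1)}\sum_{i\ne j}(b_i-\lambda)(b_j-\lambda)=(\bar b-\lambda)^2-\frac{\bar b(1-\bar b)}{n-1}.
\]
Apply this identity to the last two terms of $f$, and use $16\alpha+1\le3$. For $n\ge4$ we get $R_S(\bw)+\alpha\ge Y_2-1/n$. The same inequality holds for models outside the component, whose empirical risk is nonnegative. An average over $\Phi$ is at most a supremum over distributions, so
\begin{equation}\label{eq:Y}
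\EX Y_1\le6\,\Eexc(A,n),\qquad\EX Y_2\le6\,\Eopt(A,n)+\frac1n.
\end{equation}

\vspace{2mm}
\noindent{\bf Genuine points cannot be guessed.} Let $E_1$ be the event that every genuine point of $I$ occurs in $S$. Write $z_i=(t_i,\Phi(t_i,\cdot))$ and $\chi(t)=\prod_{i=1}^n(t-t_i)$. For an independent uniform element $\omega\in\F$, replace $\Phi(t,t')$ by
\[
\Phi(t,t')+\omega\,\chi(t)\chi(t').
\]
This preserves the joint law of $\Phi$, the $t_i$ and the seed of $A$. It also leaves $S$, and hence $I$, unchanged. If $(t,g)\in I$ and $t\notin\{t_1,\dots,t_n\}$, the new value of $\Phi(t,t)$ is uniform in $\F$, because $\chi(t)\neq0$. A genuine point must satisfy $g(t)=\Phi(t,t)$, so this point is genuine with probability at most $1/|\F|$. A genuine point with $t=t_i$ equals $z_i$. By a union bound,
\[
\PR(E_1^c)\le\frac k{|\F|}\le\frac1{20}.
\]

Let $E_2$ be the event that $\sum_j|P_S(C_j)-1/k|\le1/4$. The sum has expectation at most $\sqrt{k/n}\le1/20$, so $\PR(E_2^c)\le1/5$. Hence $\PR(E_1\cap E_2)\ge3/4$. On $E_2$ we have $\big|P_S(U(I))-|I|/k\big|\le1/8$.

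\vspace{2mm}
\noindent{\bf The dichotomy.} We claim that, on $E_1\cap E_2$,
\begin{equation}\label{eq:dichotomy}
\min\{Y_1,Y_2\}<\frac\alpha4\quad\Longrightarrow\quad Y_1+Y_2\ge\frac\beta{512}.
\end{equation}
Suppose that the condition on the left holds. Then $\bw$ belongs to our component. By \eqref{eq:risk}, \eqref{eq:masses} and the definition of $Y_2$, at least one of $|I|/k$ and $P_S(U(I))$ is within $1/8$ of $\mu\ge1/2$. In either case $|I|\ge k/4$.

If at least $k/8$ points of $I$ are not genuine, then \eqref{eq:risk} gives $Y_1\ge\beta/32$. Otherwise, at least $k/8$ points of $I$ are genuine, and on $E_1$ they all occur in $S$. By \eqref{eq:masses},
\[
P_S(I)-D_\Phi(I)\ge\frac k{8n}-\frac k{20n}\ge\frac k{16n}.
\]
Whatever the value of $\lambda$,
\[
Y_1+Y_2\ge(D_\Phi(I)-\lambda)^2+(P_S(I)-\lambda)^2\ge\frac12\Big(\frac k{16n}\Big)^2=\frac\beta{512}.
\]
This proves \eqref{eq:dichotomy}.

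Finally, suppose that $\min\{\Eexc(A,n),\Eopt(A,n)\}<c\,m^{-a}$, where $c\le10^{-3}$. By \eqref{eq:params} and \eqref{eq:Y}, $\min\{\EX Y_1,\EX Y_2\}\le\alpha/16$ when $n_0$ is large enough. Both variables are nonnegative, so Markov's inequality shows that $\min\{Y_1,Y_2\}<\alpha/4$ with probability at least $3/4$. With probability at least $1/2$, this event and $E_1\cap E_2$ both occur. From \eqref{eq:Y} and \eqref{eq:dichotomy},
\[
12\max\{\Eexc(A,n),\Eopt(A,n)\}+\frac1n\ge\EX[Y_1+Y_2]\ge\frac\beta{1024}.
\]
By \eqref{eq:params}, $1/n\le\beta/2048$ when $n_0$ is large enough. It follows that
\[
\max\{\Eexc(A,n),\Eopt(A,n)\}\ge c\Big(\frac mn\Big)^2
\]
for a sufficiently small absolute constant $c$. \hfill$\Box$

\end{document}
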